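# A short proof of the iteration bound for Achache's path-following method for convex quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Achache's iteration bound for the full-step primal-dual method with Darvay's square-root direction. As in the original theorem, the quadratic program is convex, its constraint matrix has full row rank, and the starting point is strictly feasible and within proximity $1/2$ of the central path. The proof uses a closed form of the step and two elementary inequalities. It needs neither a continuity argument for feasibility nor quadratic convergence. It covers every dimension $n\geqslant1$ and every update parameter $0<\theta\leqslant1/(1+\sqrt n)$, including Achache's $\theta=1/(2\sqrt n)$.

**Mathematical subject classification:** 90C20, 90C51, 90C60.

**Key words:** convex quadratic programming, interior point methods, full Newton step, square-root direction, iteration complexity.

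## 1 Introduction

We study the convex quadratic program

$$\min_x\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\ x\geqslant0, \tag{1}$$

together with its dual

$$\max_{x,y,z}\ b^Ty-\tfrac12x^TQx\quad\text{s.t.}\quad A^Ty+z-Qx=c,\ z\geqslant0. \tag{2}$$

The data are $Q\in\mathbb R^{n\times n}$, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$.

Primal-dual methods for this pair with iteration bounds of order $\sqrt n$ are classical; see Monteiro and Adler [5]. For linear programs, Darvay [2, 3] obtained a different search direction by taking square roots in the centering equations before linearizing them. Achache [1] carried this method over to (1)–(2). His main result [1, Theorem 4.6] assumes that $A$ has full row rank and that the starting point $(x^0,y^0,z^0)$ is strictly feasible with proximity below $1/2$. It states that, with update parameter $\theta=1/(2\sqrt n)$, the duality gap is reduced to $\varepsilon$ within

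$$\left\lceil2\sqrt n\,\log\frac{(x^0)^Tz^0}{\varepsilon}\right\rceil$$

iterations.

The proof in [1] takes five lemmas. Positivity of the new iterate is obtained by estimating the products $x_iz_i$ along the whole Newton segment and invoking continuity. Quadratic convergence is established next, and then a nonlinear recurrence for the proximity. The simplest later analysis of this direction that we know is that of Wu and Braatz [9], for box-constrained programs. They shorten the recurrence by using the triangle inequality and the bound on the duality gap, and they reach $\theta\approx0.83/\sqrt n$ for a large number $n$ of complementary pairs. They retain both the continuity argument and the quadratic convergence estimate [9, Lemmas 1 and 3].

Our proof uses neither. After scaling, the new primal and dual vectors are $e+w$ and $e-w$, where $e$ is the all-ones vector and $\|w\|$ is at most the proximity $\delta$. Positivity and the duality gap can be read from this form. The recurrence is replaced by the cycle

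$$\delta^2\leqslant\tfrac14\quad\xrightarrow{\ \text{parameter update}\ }\quad\delta^2\leqslant\tfrac34\quad\xrightarrow{\ \text{full step}\ }\quad\delta^2\leqslant\tfrac14 .$$

The first arrow comes from dropping a nonpositive cross term. The second comes from the inequality $3(1-t)\leqslant1+t$ for $t\geqslant1/2$. The argument works for all $0<\theta\leqslant1/(1+\sqrt n)$, and it does not need the restriction $n\geqslant4$ of [1, Lemma 4.4].

The ingredients have precedents, and our contribution is the proof assembled from them. The proximity measure is Darvay's. Our $w$ is half of the vector $q$ of [1], where the bound on its norm and the formula for the new products $x_iz_i$ already appear. Permenter [6, Lemma 3.3] reads feasibility and the gap from a pair of the form $e\pm w$, in order to extract a feasible point from a different, log-domain, algorithm. Ma, Végh and Vladu [4, Section 3.1] use a similar factorization for a modified Newton step for complementarity problems. Expanding the square at the parameter update is standard for the classical direction, where the cross term vanishes [7], [8, Chapter 5]. We control its sign by the gap bound, which Wu and Braatz also use at this stage.

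Section 2 lists the assumptions, and Section 3 derives the closed form of the step. Section 4 contains the algorithm and the proof of the bound. Section 5 concludes.

Products, quotients, squares and square roots of vectors are taken componentwise, as are inequalities between vectors. The inner product is $x^Tz$, the norm is Euclidean, and $\log$ is the natural logarithm.

## 2 The statement of the problem

A triple $(x,y,z)$ is *strictly feasible* if

$$Ax=b,\qquad A^Ty+z-Qx=c,\qquad x>0,\quad z>0. \tag{3}$$

We make the same three assumptions as [1].

- **(PSD)** $Q$ is symmetric positive semidefinite.
- **(IPC)** A strictly feasible triple $(x^0,y^0,z^0)$ exists.
- **(FR)** The rows of $A$ are linearly independent.

By (3), the objective of (1) minus that of (2) equals $x^Tz$, the *duality gap*. The goal is a strictly feasible triple with $x^Tz\leqslant\varepsilon$.

The *central path* consists of the strictly feasible triples with $xz=\mu e$ for some $\mu>0$. It motivates the method, but the proof uses no facts about it.

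## 3 The search directions

Fix a strictly feasible triple $(x,y,z)$ and $\mu>0$, and put

$$v=\sqrt{xz/\mu}.$$

Linearizing the centering equation in the form $\sqrt{xz/\mu}=e$ gives the system [1, (8)]:

$$\begin{aligned}
A\Delta x&=0,\\
A^T\Delta y+\Delta z-Q\Delta x&=0,\\
z\Delta x+x\Delta z&=2\mu v(e-v).
\end{aligned}\tag{4}$$

The first two equations and (PSD) imply

$$\Delta x^T\Delta z=\Delta x^TQ\Delta x\geqslant0. \tag{5}$$

The square system (4) has exactly one solution. Indeed, a solution of the homogeneous system has $\Delta z=-(z/x)\Delta x$. Then (5) forces $\Delta x=\Delta z=0$, and (FR) gives $\Delta y=0$.

The *full step* leads to $(\tilde x,\tilde y,\tilde z)=(x+\Delta x,\,y+\Delta y,\,z+\Delta z)$, which again satisfies the two equations in (3). Divide the last equation of (4) by $\mu v=xz/v$ and add $2v$ to both sides. This gives

$$\frac{v\tilde x}{x}+\frac{v\tilde z}{z}=2e.$$

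The two summands are therefore $e+w$ and $e-w$ for some $w\in\mathbb R^n$. Since $(x/v)(z/v)=\mu e$, we obtain

$$\tilde x=\frac xv\,(e+w),\qquad \tilde z=\frac zv\,(e-w),\qquad \tilde x\tilde z=\mu(e-w^2). \tag{6}$$

In particular $\Delta x=(x/v)(e-v+w)$ and $\Delta z=(z/v)(e-v-w)$. Hence $\Delta x^T\Delta z=\mu(\|e-v\|^2-\|w\|^2)$, and (5) becomes

$$\|w\|\leqslant\|e-v\|. \tag{7}$$

## 4 The algorithm and its convergence analysis

As in [1], closeness to the central path is measured by the *proximity*

$$\delta(x,z;\mu)=\|e-v\|=\left\|e-\sqrt{xz/\mu}\right\|.$$

### 4.1 The algorithm

The input is a tolerance $\varepsilon>0$, a parameter $\theta\in(0,1)$, and a strictly feasible triple $(x^0,y^0,z^0)$ such that

$$\delta(x^0,z^0;\mu^0)\leqslant\tfrac12,\qquad\text{where }\ \mu^0=(x^0)^Tz^0/n. \tag{8}$$

> $(x,y,z):=(x^0,y^0,z^0)$; $\ \mu:=\mu^0$;
>
> **while** $x^Tz>\varepsilon$ **do**
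>
> $\qquad\mu:=(1-\theta)\mu$;
>
> $\qquad$solve (4) for $(\Delta x,\Delta y,\Delta z)$;
>
> $\qquad(x,y,z):=(x+\Delta x,\,y+\Delta y,\,z+\Delta z)$;
>
> **end**

### 4.2 Complexity analysis

We show that each iteration preserves strict feasibility and the two conditions

$$x^Tz\leqslant n\mu,\qquad\delta(x,z;\mu)^2\leqslant\tfrac14. \tag{9}$$

The first lemma treats the reduction of $\mu$.

**Lemma 4.1.** *Let $x,z>0$ and $\mu>0$ satisfy (9), and let $0<\theta\leqslant1/(1+\sqrt n)$. Then*

$$\delta\bigl(x,z;(1-\theta)\mu\bigr)^2\leqslant\tfrac34.$$

**Proof.** Put $s=\sqrt{1-\theta}$, so that the update replaces $v$ by $v/s$. The bound on $\theta$ gives $s^2\geqslant1/2$ and $\sqrt n\,\theta\leqslant s^2$. Thus

$$\sqrt n\,(1-s)=\frac{\sqrt n\,\theta}{1+s}\leqslant\frac{s^2}{2s}=\frac s2.$$

Since $\|v\|^2=x^Tz/\mu\leqslant n$, the Cauchy–Schwarz inequality gives $e^T(e-v)\geqslant0$. The cross term in the following square is therefore nonpositive, and

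$$\left\|e-\frac vs\right\|^2=\frac{\|(e-v)-(1-s)e\|^2}{s^2}\leqslant\frac{\|e-v\|^2}{s^2}+\frac{n(1-s)^2}{s^2}\leqslant\frac12+\frac14.\qquad\square$$

The second lemma shows that one full step restores (9).

**Lemma 4.2.** *Let $(x,y,z)$ be strictly feasible, and let $\mu>0$ satisfy $\delta(x,z;\mu)^2\leqslant3/4$. Then $(\tilde x,\tilde y,\tilde z)$ is strictly feasible and satisfies (9) with the same $\mu$.*

**Proof.** By (7), $\|w\|^2\leqslant3/4$. So $e\pm w>0$, and (6) gives $\tilde x,\tilde z>0$. Also by (6), every entry of

$$\tilde v=\sqrt{\tilde x\tilde z/\mu}=\sqrt{e-w^2}$$

lies in $[1/2,1]$. In particular $\tilde x^T\tilde z\leqslant n\mu$.

For $t\in[1/2,1]$ we have $3(1-t)\leqslant1+t$, and hence $3(1-t)^2\leqslant1-t^2$. Summing over $t=\tilde v_1,\dots,\tilde v_n$ yields

$$3\|e-\tilde v\|^2\leqslant\|w\|^2\leqslant\tfrac34.\qquad\square$$

Alternating the two lemmas proves the iteration bound.

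**Theorem 4.3.** *Assume (PSD) and (FR), and let $n\geqslant1$. Let $(x^0,y^0,z^0)$ be strictly feasible and satisfy (8). Let $0<\varepsilon<(x^0)^Tz^0$ and $0<\theta\leqslant1/(1+\sqrt n)$. Then the algorithm is well defined, all its iterates are strictly feasible, and it stops with $x^Tz\leqslant\varepsilon$ after at most*

$$\left\lceil\frac1\theta\log\frac{(x^0)^Tz^0}{\varepsilon}\right\rceil$$

*iterations. In particular, for $\theta=1/(2\sqrt n)$ the number of iterations is at most*

$$\left\lceil2\sqrt n\,\log\frac{(x^0)^Tz^0}{\varepsilon}\right\rceil.$$

**Proof.** The starting point satisfies (9) by (8). By Lemmas 4.1 and 4.2 and induction, the $k$-th iterate is strictly feasible and satisfies (9) with $\mu^k=(1-\theta)^k\mu^0$. Therefore

$$(x^k)^Tz^k\leqslant n\mu^k=(1-\theta)^k(x^0)^Tz^0\leqslant\exp(-k\theta)\,(x^0)^Tz^0.$$

The right-hand side is at most $\varepsilon$ once $k\geqslant\theta^{-1}\log\bigl((x^0)^Tz^0/\varepsilon\bigr)$. The value $\theta=1/(2\sqrt n)$ is admissible because $2\sqrt n\geqslant1+\sqrt n$. $\square$

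**Remark 4.4.** The last assertion of the theorem is [1, Theorem 4.6], with the brackets there read as a ceiling. In [1], condition (8) is imposed, with strict inequality, in the input of the algorithm and in Lemma 4.5. If $\varepsilon\geqslant(x^0)^Tz^0$, no iteration is performed. Since the proof bounds $n\mu^k$, it applies equally when the loop test is $n\mu>\varepsilon$.

**Remark 4.5.** Quadratic convergence [1, Lemma 4.2] was not used, but it also follows from (6) and (7). If $\delta=\delta(x,z;\mu)<1$, then $\tilde x,\tilde z>0$ and

$$\|e-\tilde v\|\leqslant\sum_{i=1}^n(1-\tilde v_i)=\sum_{i=1}^n\frac{w_i^2}{1+\sqrt{1-w_i^2}}\leqslant\frac{\delta^2}{1+\sqrt{1-\delta^2}}.$$

## 5 Conclusion

Achache's bound follows, for the same algorithm and with the same constant, from the closed form (6), the inequality (7) and two short estimates. Under (PSD) and (FR), and from a strictly feasible start satisfying (8), the same proof allows $\theta=1/(1+\sqrt n)$. With that choice, at most

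$$\left\lceil(1+\sqrt n)\log\frac{(x^0)^Tz^0}{\varepsilon}\right\rceil$$

iterations reduce the duality gap to $\varepsilon$, which is about half the original bound for large $n$.
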